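\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\md}{\operatorname{md}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Eigenvalues of Normal Matrices with a Well-Spread Spectrum\\ from About $\sqrt n$ Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

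\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a real normal matrix of order $n$ with $\|A\|_2\le1$, and assume that no disc of radius $\rho\le1$ contains more than $s$ eigenvalues. We give a randomized method that returns all eigenvalues, with their multiplicities, to accuracy $\varepsilon$ from $O(s\rho^{-1}\log(n/(\varepsilon\rho)))$ products with $A$ and $A^\top$. The method runs one Chebyshev recurrence with the symmetric part and another with the skew-symmetric part. It then solves small eigenvalue problems, which our analysis regards as exact. No gap between the eigenvalues is needed, and errors in the products are amplified only polynomially. For independent conjugate pairs of eigenvalues with bounded densities, inverse polynomial accuracy costs $O(\sqrt n\log^{3/2}n)$ products. For a dense matrix, this is $O(n^{5/2}\log^{3/2}n)$ flops without fast matrix multiplication. If the Schur vectors are Haar-distributed and the products have inverse polynomial errors, we prove that $\Omega(\sqrt n)$ products are necessary. Symmetric matrices require $\Omega(n)$ products in the worst case. The method does not compute the full set of Schur vectors.
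\end{abstract}

\noindent\textbf{Key words.} Normal matrices, eigenvalues, skew-symmetric part, matrix-vector complexity, Chebyshev moments, lower bounds.

\noindent\textbf{AMS subject classifications.} 65F15, 15B57, 65Y20, 68W20.

\section{Introduction}
The standard way to find all eigenvalues of a dense matrix starts with a reduction to Hessenberg or tridiagonal form. This reduction amounts to $n$ steps of a Krylov process and takes $\Theta(n^3)$ flops. Symmetric and skew-symmetric matrices have the cheapest reductions, and they are usually regarded as the most favorable case.

Methods for normal matrices ($AA^\top=A^\top A$) aim at this benchmark. They rely on the fact that the symmetric part $H$ and the skew-symmetric part $\Omega$ of $A$ commute. The two parts can be diagonalized together by Jacobi rotations \cite{BBM,GH,MA}, one after the other \cite{Sutton}, or through a random linear combination \cite{HK}. Mataigne and Gallivan \cite{MG} showed that the decomposition of $\Omega$ alone usually gives the real Schur decomposition of $A$, at the price of one Hessenberg factorization. In all these methods, commutativity improves at most the constant in front of $n^3$. Fast matrix multiplication does lower the exponent, for all matrices \cite{BGKS}, but it needs access to every entry and does not use normality. It is natural to ask whether commutativity itself can lower the order of the cost.

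Several known facts suggest that it can. There are about $d^2$ monomials $H^j\Omega^k$ of degree at most $d$ in each factor. Elsner and Ikramov \cite{EI} and Huhtanen \cite{Huhtanen} used such monomials to obtain condensed forms of bandwidth $O(\sqrt n)$, which still take at least $n$ products to build. If only the moments $v^\top H^j\Omega^kv$ are wanted, then $O(d)$ products give all of them, as in the two-dimensional kernel polynomial method \cite{KPM}. The closest result to ours is due to Musco, Musco, Shah, Urschel and West \cite{MMSUW}. From $m$ products with a normal matrix, they approximate its spectral density within earth mover's distance $O(1/m+\log m/\sqrt n)$. For eigenvalues that fill a region of the plane, this bound stops at the distance between neighbors, so it does not determine individual eigenvalues to high accuracy.

\paragraph{Contributions.} We show that a well-spread spectrum is determined to high accuracy long before the Hessenberg reduction is finished. Let $\|A\|_2\le1$, and let $\nu(\rho)$ be the largest number of eigenvalues in a disc of radius $\rho\le1$.
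\begin{itemize}
\item In exact arithmetic, $2\lceil\sqrt n\rceil+1$ steps of the reduction, from a generic starting vector, determine the eigenvalues of almost every normal matrix with at most $2\sqrt n$ real eigenvalues (Theorem~\ref{thm:exact}).
\item If $\nu(\rho)\le s$, then Algorithm~\ref{alg} finds all eigenvalues to accuracy $\varepsilon$, with probability $1-\eta$, from $O(s\rho^{-1}\log(n/(\varepsilon\eta\rho)))$ products (Theorem~\ref{thm:main}). This is our main result. It allows clustered and repeated eigenvalues. It also allows errors in the products and in the vector operations, while computations on small matrices are taken as exact. If $\rho$ and $s$ are unknown, a nearly best pair can be found at the price of one more logarithm (Corollary~\ref{cor:adaptive}).
\item For small $\rho$ and $s/\rho\lesssim n\lesssim s/\rho^2$, every algorithm needs $\Omega(s/\rho)$ products in the worst case to reach a fixed inverse polynomial accuracy (Theorem~\ref{thm:worst}). For symmetric matrices, this bound is $\Omega(n)$.
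\item For independent conjugate pairs with bounded densities and inverse polynomial accuracy, the method takes $O(\sqrt n\log^{3/2}n)$ products. With Haar-distributed Schur vectors and products of inverse polynomial accuracy, $\Omega(\sqrt n)$ are necessary (Corollary~\ref{cor:random}).
\end{itemize}
Thus, in number of products, the eigenvalues of a normal matrix with a well-spread spectrum are almost quadratically \emph{cheaper} than those of a symmetric matrix. To our knowledge, this has not been shown before. The method brings no gain for orthogonal matrices, whose spectrum lies on a curve. We report no numerical experiments, and our constants are not tuned for practice.

Several ingredients are borrowed. Theorem~\ref{thm:exact} rests on the recovery of an atomic measure from its moments \cite{CF,KPRO}. Replacing one large moment problem by many small ones, by means of windows, is the idea of filter diagonalization \cite{Mandelshtam,WN}. Nearly singular pencils of a similar kind are analyzed in \cite{ELN}. Our main technical step, Lemma~\ref{lem:local}, recovers all eigenvalues under a window with an error that is linear in the noise and does not depend on their separation.

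\paragraph{Overview.} Section~\ref{sec:prelim} fixes the computational model. Section~\ref{sec:method} treats exact arithmetic and derives the algorithm. Section~\ref{sec:accuracy} analyzes its accuracy. Section~\ref{sec:cost} gives its cost and two lower bounds. Section~\ref{sec:random} applies the results to random normal matrices.

\paragraph{Notation.} We write $H=\frac12(A+A^\top)$, $\Omega=\frac12(A-A^\top)$ and $K=-\ii\Omega$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_\F$, and $W^+$ is the pseudoinverse of $W$. The Chebyshev polynomials of the first and second kind are $T_j$ and $U_j$. The list of eigenvalues of $A$, with multiplicities, is $\spec(A)$. For two lists of the same length, the matching distance is
\[
\md(\lambda,\widehat\lambda)=\min_{\pi}\max_l|\lambda_l-\widehat\lambda_{\pi(l)}|,
\]
where $\pi$ ranges over the permutations. A \emph{Gaussian matrix} has independent real standard normal entries. Logarithms are natural, and $n\ge2$.

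\section{Preliminaries}\label{sec:prelim}
\subsection{The normal eigenvalue problem}
A normal matrix can be written $A=U\Lambda U^*$, with $U$ unitary and $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$. For a function $f$ on $\C$, we put $f(A)=Uf(\Lambda)U^*$. The matrices $H$ and $K$ are Hermitian and $A=H+\ii K$. Hence
\begin{equation}\label{eq:tensor}
f(x+\ii y)=f_1(x)f_2(y)\quad\Longrightarrow\quad f(A)=f_1(H)f_2(K).
\end{equation}
We use two standard facts.

\begin{property}\label{prop:match}
If $N\in\C^{m\times m}$ is normal and $B\in\C^{m\times m}$, then $\md(\spec N,\spec B)\le2m\|B-N\|_2$.
\end{property}
\begin{proof}
By the Bauer--Fike theorem, the eigenvalues of every matrix between $N$ and $B$ lie in the discs of radius $\|B-N\|_2$ around the eigenvalues of $N$. By continuity, each connected component of the union of these discs contains as many eigenvalues of $B$ as of $N$. Its diameter is at most $2m\|B-N\|_2$.
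\end{proof}

\begin{property}\label{prop:gauss}
If $Y$ is an $m\times q$ Gaussian matrix with $m\le q$, then $\PP(\|Y^+\|_2>\kappa)\le q^{3/2}/\kappa$.
\end{property}
\begin{proof}
Adding rows can only increase $\|Y^+\|_2$, so let $m=q$. We have $\|Y^{-1}\|_\F^2=\sum_jd_j^{-2}$, where $d_j$ is the distance from row $j$ to the span of the other rows. Each $d_j$ is the modulus of a standard normal variable. The event forces $d_j<\sqrt q/\kappa$ for some $j$, and we take a union bound.
\end{proof}

\subsection{The crowding of a spectrum}
\begin{definition}
Let $\|A\|_2\le1$. For $\rho>0$, $\nu(\rho)$ is the largest number of eigenvalues, counted with multiplicities, in a closed disc of radius $\rho$. The \emph{crowding} of $A$ is $\sigma(A)=\inf_{0<\rho\le1}\nu(\rho)/\rho$.
\end{definition}
Taking $\rho=1$ gives $\sigma(A)\le n$. Since $O(\rho^{-2})$ discs cover the unit disc, we also have $\sigma(A)=\Omega(\sqrt n)$. A spectrum on a line or on the unit circle has crowding of order $n$. A square lattice of mesh about $n^{-1/2}$ has crowding of order $\sqrt n$.

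\subsection{The computational model}\label{sec:model}
A \emph{$u$-accurate product} takes $x\in\R^n$ and returns a vector within $u\|x\|_2$ of $Ax$, or of $A^\top x$. The error is otherwise arbitrary. If $\|A\|_2\le1$ and the machine precision is $\varepsilon_{\mathrm m}$, then $u=O(n^{3/2}\varepsilon_{\mathrm m})$ covers both the storage of a dense matrix, which destroys normality, and the rounding in the product \cite[Ch.~3]{Higham}. Sums and inner products of vectors of length $n$ follow the standard floating point model, with unit roundoff at most $u$.

Random numbers are regarded as exact. So are the remaining operations, which involve only scalars and matrices of a small order $q$. They include two routines, each charged $O(q^3)$ flops as is customary:
\begin{itemize}
\item Routine 1 returns the eigenvalue decomposition of a Hermitian definite pencil.
\item Routine 2 returns the eigenvalues of a matrix.
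\end{itemize}
For the random matrices of Section~\ref{sec:random}, $q=O(\log n)$.

\section{The eigenvalues of normal matrices from mixed moments}\label{sec:method}
\subsection{The problem in exact arithmetic}
For a symmetric matrix, the inner products of $v,Av,\dots,A^kv$ form a Hankel matrix and contain only $2k+1$ numbers. For a normal matrix they contain about $k^2/2$ numbers, so $k\approx\sqrt n$ may be enough.

\begin{theorem}\label{thm:exact}
Let $n=2p+r$ and $k\ge\max\{2\lceil\sqrt n\rceil+1,\,r+1\}$. The following holds for Lebesgue-almost every choice of $r$ real numbers and $p$ conjugate pairs. If $A$ is a real normal matrix with these eigenvalues and $v\in\R^n$ is orthogonal to none of its eigenvectors, then $\spec(A)$ can be recovered from the inner products of $v,Av,\dots,A^kv$.
\end{theorem}
\begin{proof}
Let $w_l=|(U^*v)_l|^2>0$. The data are the numbers
\[
(A^iv)^\top(A^jv)=\sum_lw_l\bar\lambda_l^{\,i}\lambda_l^{\,j},\qquad 0\le i,j\le k.
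\]
Put $\ell=\lfloor(k+1)/2\rfloor$. Then $\ell(\ell-1)\ge n$ and $r\le2\ell-1\le k$. Let $V$ be the $n\times\ell^2$ matrix with entries $\sqrt{w_l}\,\lambda_l^i\bar\lambda_l^j$ for $0\le i,j<\ell$. Every entry of $V^*V$ and of $V^*\Lambda V$ is one of the data. If $V$ has rank $n$, choose $Y\in\C^{\ell^2\times n}$ with $Y^*(V^*V)Y=I_n$. Then $VY$ is unitary, and $Y^*(V^*\Lambda V)Y$ has the eigenvalues of $A$.

It remains to show that the monomials $z^i\bar z^j$, $0\le i,j<\ell$, interpolate arbitrary values on almost every spectrum. Split their span into the functions that are even and odd under $z\mapsto\bar z$. These spaces have dimensions $\ell(\ell+1)/2$ and $\ell(\ell-1)/2$. It suffices that the odd functions interpolate at the $p$ eigenvalues in the upper half-plane, and the even functions at these and at the $r$ real ones. Each condition says that a polynomial in the real and imaginary parts of the eigenvalues is nonzero. One example for each is therefore enough.

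On $\R$, the even functions give all polynomials of degree at most $2\ell-2$, so they interpolate at any $r$ distinct real points. No nonzero polynomial in $z$ and $\bar z$ vanishes on the whole upper half-plane. We can thus add points there one at a time, each imposing a new linear condition, until the dimension of the space is reached. Finally, $p\le n/2\le\ell(\ell-1)/2$ and $p+r=(n+r)/2\le\ell(\ell+1)/2$.
\end{proof}

These inner products are determined by the first $k$ columns of the Hessenberg form of $A$ with starting vector $v$.

\subsection{Exact versus floating point arithmetic}
Theorem~\ref{thm:exact} is not yet a useful algorithm. The monomials are badly conditioned, close eigenvalues make $V$ nearly rank deficient, and the final eigenvalue problem still has order $n$. We make three changes. Monomials are replaced by Chebyshev polynomials of $H$ and $K$. The vector $v$ is replaced by a block $X$ wide enough to resolve any local cluster. The final problem is split into small ones by means of windows.

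Define $P_0=Y_0=X$, $P_1=HX$, $Y_1=\Omega X$ and
\begin{equation}\label{eq:rec}
P_{j+1}=2HP_j-P_{j-1},\qquad Y_{k+1}=2\Omega Y_k+Y_{k-1}.
\end{equation}
Both recurrences are real. By induction, $P_j=T_j(H)X$ and $Y_k=\ii^kT_k(K)X$. Hence $O(d)$ block products give the $(d+1)^2$ Hermitian matrices
\begin{equation}\label{eq:moments}
M_{jk}=X^\top T_j(H)T_k(K)X=(-\ii)^kP_j^\top Y_k,\qquad0\le j,k\le d.
\end{equation}
For a width $h>0$ and a point $c=a+\ii b$, the \emph{window} at $c$ is
\[
\varphi_c(x+\ii y)=g_a(x)g_b(y)=e^{-|x+\ii y-c|^2/h^2},\qquad g_a(x)=e^{-(x-a)^2/h^2}.
\]
By \eqref{eq:tensor}, the small matrix $X^\top\varphi_c(A)X$ is close to a linear combination of the $M_{jk}$. It sees only the eigenvalues near $c$. The same moments serve for all windows.

\subsection{The algorithm}
Let $\widehat M_{jk}$ denote the computed moments. For real functions $f$ and $g$ on $[-1,1]$, let $\sum_jf_jT_j$ and $\sum_kg_kT_k$ be their interpolants at the points $\cos(j\pi/d)$, $0\le j\le d$. We write $\widehat M[f,g]=\sum_{j,k}f_jg_k\widehat M_{jk}$.

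\begin{algo}\label{alg}
\textbf{Input:} products with a real normal matrix $A$, $\|A\|_2\le1$, and parameters $\rho\in(0,1]$, $s\in\{1,\dots,n\}$, $\eta\in(0,\frac12]$ and $L\ge1$. Set
\[
q=2s,\qquad d=\lceil5L/\rho\rceil,\qquad h=\rho/\sqrt L,\qquad\delta=32nq\,e^{-L}/\eta.
\]
\begin{description}
\item[step 1:] Draw independently an $n\times q$ Gaussian matrix $X$, a uniform $\xi\in[0,h)$ and a uniform $t\in[\frac14,\frac12]$. The \emph{cells} are the half-open squares of side $h$, centered at $c=a+\ii b$ with $a,b\in\xi+h\mathbb Z$, that meet $[-1,1]+\ii[-1,1]$.
\item[step 2:] Run \eqref{eq:rec} up to index $d$. Let $\widehat M_{jk}$ be the Hermitian part of the computed $(-\ii)^kP_j^\top Y_k$.
\item[step 3:] For each cell, form
\[
G_c=\widehat M[g_a,g_b],\qquad F_c=\widehat M[g_a^2,g_b^2],\qquad Z_c=\widehat M[xg_a^2,g_b^2]+\ii\,\widehat M[g_a^2,xg_b^2].
\]
\item[step 4:] (Routine 1) For each cell, find the diagonal matrix $\Theta$ of the eigenvalues larger than $t$ of the pencil $(F_c,\,G_c+9\delta I)$, and their eigenvectors $V$, normalized by $V^*(G_c+9\delta I)V=I$.
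\item[step 5:] (Routine 2) For each cell, return those eigenvalues of $B_c=\Theta^{-1/2}V^*Z_cV\Theta^{-1/2}$ that lie in the cell.
\end{description}
\end{algo}

The eigenvalues of the pencil are essentially the values of $\varphi_c$ at the eigenvalues of $A$. Step 4 therefore selects the eigenvalues near $c$, and step 5 locates them. The random numbers $t$ and $\xi$ keep the eigenvalues away from the two places where a decision is made.

\section{Analysis of numerical stability and accuracy}\label{sec:accuracy}
\subsection{Analysis of steps 1 to 3}
The first lemma is the classical error analysis of the Chebyshev recurrence \cite{Clenshaw}.

\begin{lemma}\label{lem:moments}
If $16(d^2+n)u\le1$, then $\|\widehat M_{jk}-M_{jk}\|_2\le48(d^2+n)u\|X\|_\F^2$ for $0\le j,k\le d$.
\end{lemma}
\begin{proof}
Fix a column $x$ of $X$, and let $p_j$ and $\widehat p_j$ be the corresponding exact and computed columns of $P_j$. A step uses two products and two additions. The step that produces $\widehat p_{j+1}$ therefore commits an error $e_j$ with $\|e_j\|_2\le8u\max_{i\le j}\|\widehat p_i\|_2$. Solving the recurrence gives
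\[
\widehat p_j-p_j=\sum_{i<j}U_{j-1-i}(H)e_i,\qquad\|U_m(H)\|_2\le m+1.
\]
Since $\|p_j\|_2\le\|x\|_2$, induction yields $\|\widehat p_j-p_j\|_2\le16j^2u\|x\|_2$ and $\|\widehat p_j\|_2\le2\|x\|_2$. The columns of $(-\ii)^kY_k$ satisfy the same recurrence with $K$ in place of $H$, and hence the same bounds.

An inner product of $y$ and $y'$ has rounding error at most $2nu\|y\|_2\|y'\|_2$. The entry of $P_j^\top Y_k$ that belongs to columns $x$ and $x'$ thus has error at most $(48d^2+8n)u\|x\|_2\|x'\|_2$. Summing the squares bounds the Frobenius norm. Taking the Hermitian part does not increase the error, because $M_{jk}$ is Hermitian.
\end{proof}

\begin{lemma}\label{lem:windows}
Assume $e^L\ge8/\rho$ and $384(d+1)^2(d^2+n)u\le e^{-L}$. For every cell, the matrices
\[
G_c-X^\top\varphi_c(A)X,\qquad F_c-X^\top\varphi_c(A)^2X,\qquad Z_c-X^\top A\varphi_c(A)^2X
\]
have spectral norm at most $7e^{-L}\|X\|_\F^2$.
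\end{lemma}
\begin{proof}
Let $f$ be one of $g_a$, $g_a^2$ and $xg_a^2$, with $a\in\R$. Since $|f|\le1$ on $[-1,1]$, the discrete cosine formula for the coefficients of its interpolant gives $|f_j|\le2$.

We recall \cite[Thm.~8.2]{Trefethen}: if $f$ is analytic and bounded by $M$ in the Bernstein ellipse of parameter $\varrho>1$, then the interpolation error is at most $4M\varrho^{-d}/(\varrho-1)$. Take $\varrho=e^\rho$. In this ellipse, $|z|\le2$ and $|\operatorname{Im}z|\le\sinh\rho\le1.2\rho$. Hence $|g_a(z)|\le e^{1.44L}$, and we may take $M=2e^{3L}$. The interpolation error is at most $8e^{-2L}/\rho\le e^{-L}$.

A product of two interpolants then has error at most $3e^{-L}$ on the square. Each of the three matrices involves at most two such products. By \eqref{eq:tensor}, interpolation contributes at most $6e^{-L}\|X\|_\F^2$. By Lemma~\ref{lem:moments}, the errors in the moments contribute at most $8(d+1)^2\cdot48(d^2+n)u\|X\|_\F^2\le e^{-L}\|X\|_\F^2$.
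\end{proof}

\subsection{Sensitivity of the local eigenvalue problems}
The pencil at step 4 is nearly singular, because the window takes values on every scale between $1$ and the noise level. An eigenvalue in the tail of the window cannot be recovered, and it might contaminate the others. The next lemma shows that the shift $9\delta I$ prevents this.

\begin{lemma}\label{lem:local}
Let $W\in\C^{m\times q}$ have full row rank, with $\|W^+\|_2\le\kappa$. Let $D=\diag(\phi_1,\dots,\phi_m)$ with $0<\phi_l\le1$, and $\Lambda_0=\diag(\lambda_1,\dots,\lambda_m)$ with $|\lambda_l|\le1$. Let $G$ and $F$ be Hermitian, let $\delta>0$, and assume
\[
\|G-W^*DW\|_2\le\delta,\qquad\|F-W^*D^2W\|_2\le\delta,\qquad\|Z-W^*D^2\Lambda_0W\|_2\le\delta.
\]
Let $t\in[\frac14,\frac12]$ and $\gamma\in(0,1]$ satisfy $|\phi_l-t|\ge\gamma$ for all $l$, and $400q\kappa^2\delta\le\gamma^2$. Form $V$, $\Theta$ and $B$ from $G$, $F$ and $Z$ as in steps 4 and 5. Then the order of $B$ is the number of indices with $\phi_l>t$, and
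\[
\md\big(\spec B,\,(\lambda_l)_{\phi_l>t}\big)\le3200\,q^2\kappa^2\delta.
\]
\end{lemma}
\begin{proof}
Call an index \emph{inner} if $\phi_l>t$ and \emph{outer} otherwise. Subscripts $1$ and $2$ select the inner and the outer indices, and $m_1\le q$ is the number of inner ones. Write
\[
\widetilde G=G+9\delta I=W^*DW+E,\qquad F=W^*D^2W+E'.
\]
Then $8\delta I\preceq E\preceq10\delta I$ and $\|E'\|_2\le\delta$. In particular, $\widetilde G\succ0$. For every $\theta\ge\frac14$, we have
\begin{equation}\label{eq:pencil}
F-\theta\widetilde G=W^*D(D-\theta I)W-E_\theta,\qquad4\theta\delta I\preceq E_\theta\preceq14\theta\delta I,
\end{equation}
where $E_\theta=\theta E-E'$.

\emph{The number of selected eigenvalues.} It equals the number of positive eigenvalues of $F-t\widetilde G$. This is at most $m_1$, since $E_t\succ0$. Conversely, let $v=W^+y$ with $y\ne0$ supported on the inner indices. Then $Wv=y$ and
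\[
v^*(F-t\widetilde G)v\ge t(\gamma-14\kappa^2\delta)\|y\|_2^2>0.
\]
So the number is exactly $m_1$. Moreover, \eqref{eq:pencil} with $\theta=1$ shows that all eigenvalues of the pencil are smaller than $1$.

\emph{The selected eigenvectors are bounded.} Let $v$ be a column of $V$, with eigenvalue $\theta\in(t,1)$, and put $w=Wv$. By \eqref{eq:pencil}, $W^*D(D-\theta I)w=E_\theta v$. Multiplying by $(W^+)^*$ gives
\begin{equation}\label{eq:res}
\|D(D-\theta I)w\|_2\le14\kappa\theta\delta\|v\|_2.
\end{equation}
Multiplying by $v^*$ instead, and dropping the outer terms, which are nonpositive, gives
\[
4\theta\delta\|v\|_2^2\le\sum_l\phi_l(\phi_l-\theta)|w_l|^2\le\|w_1\|_2\,\|D(D-\theta I)w\|_2\le14\kappa\theta\delta\|v\|_2\|w_1\|_2.
\]
The factor $\delta$ cancels. Since $t\|w_1\|_2^2\le w^*Dw\le v^*\widetilde Gv=1$, we have $\|w_1\|_2\le2$. Therefore $\|v\|_2\le7\kappa$.

\emph{The outer indices are negligible.} They satisfy $\theta-\phi_l\ge\gamma$, so \eqref{eq:res} yields $\|D_2w_2\|_2\le98\kappa^2\delta/\gamma$. Collecting the columns and using $196\kappa^2\delta\le\gamma^2$, we obtain
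\begin{equation}\label{eq:V}
\|V\|_2^2\le49q\kappa^2,\qquad\|D_2W_2V\|_2^2\le q(98\kappa^2\delta/\gamma)^2\le49q\kappa^2\delta.
\end{equation}

\emph{The matrix $B$ is nearly normal.} Let $R=D_1W_1V\Theta^{-1/2}$, which is square of order $m_1$. We have $V^*FV=\Theta$ and $\|\Theta^{-1}\|_2\le4$. Split $V^*FV$ and $V^*ZV$ into an inner term, an outer term and an error term. By \eqref{eq:V},
\[
\|I-R^*R\|_2\le\zeta,\qquad\|B-R^*\Lambda_1R\|_2\le\zeta,\qquad\zeta=392q\kappa^2\delta\le1.
\]
Let $R=R_0P$ be a polar decomposition, with $R_0$ unitary. Then $\|P-I\|_2\le\|P^2-I\|_2\le\zeta$. The matrix $N=R_0^*\Lambda_1R_0$ is normal, and $R^*\Lambda_1R=PNP$. Hence $\|B-N\|_2\le\zeta+\zeta(2+\zeta)\le4\zeta$. By Property~\ref{prop:match}, the matching distance is at most $8q\zeta\le3200q^2\kappa^2\delta$.
\end{proof}

\subsection{The accuracy of the method}
Call a cell \emph{uncrowded} if the closed disc of radius $\rho$ around its center contains at most $s$ eigenvalues of $A$.

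\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A\in\R^{n\times n}$ be normal with $\|A\|_2\le1$. Run Algorithm~\ref{alg} in the model of Section~\ref{sec:model}, put $\Gamma=nL/(\eta\rho)$, and assume
\[
e^L\ge C\,\Gamma^9,\qquad u\le\frac{e^{-L}}{C\,\Gamma^4}.
\]
With probability at least $1-\eta$, the following holds for all uncrowded cells. The list returned for the cell has as many entries as $A$ has eigenvalues in the cell, and the two lists are at matching distance at most $C\,\Gamma^7e^{-L}$.

In particular, if $\nu(\rho)\le s$, then with this probability the algorithm returns exactly $n$ numbers $\widehat\lambda$, and
\[
\md(\spec A,\widehat\lambda)\le C\,\Gamma^7e^{-L}.
\]
\end{theorem}
\begin{proof}
Put
\[
\kappa=\frac{64q^{3/2}}{\eta h^2},\qquad\gamma=\frac{\eta}{288n},\qquad\varepsilon_*=3200q^2\kappa^2\delta.
\]
Since $q\le2n$, we have $\varepsilon_*\le2^{35}\Gamma^7e^{-L}$. Take $C=2^{52}$. Then the hypotheses of Lemma~\ref{lem:windows} hold, and
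\begin{equation}\label{eq:small}
\varepsilon_*\le2^{-17}\Gamma^{-2}\le\min\{\gamma^2,\ \eta h/(16n)\}.
\end{equation}
For a cell with center $c$, let $U_c$ consist of the columns of $U$ with $|\lambda_l-c|\le\rho$, and put $W_c=U_c^*X$. We claim that each of the following four events fails with probability at most $\eta/4$.
\begin{enumerate}
\item \emph{$\|X\|_\F^2\le4nq/\eta$.} This is Markov's inequality.
\item \emph{For every uncrowded cell, $W_c$ has full row rank and $\|W_c^+\|_2\le\kappa$.} Fix $\xi$. The eigenvectors that belong to the disc around $c$ or to its mirror image span a space of dimension at most $2s=q$. This space is closed under conjugation, so it has a real orthonormal basis $Q_c$. We can write $U_c=Q_cS_c$, where $S_c$ has orthonormal columns. Then $W_c=S_c^*(Q_c^\top X)$, and $Q_c^\top X$ is Gaussian. Thus $\|W_c^+\|_2\le\|(Q_c^\top X)^+\|_2$. There are at most $16/h^2$ cells, and Property~\ref{prop:gauss} gives the claim.
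\item \emph{$|\varphi_c(\lambda_l)-t|\ge\gamma$ for all $c$ and $l$.} Only values $\varphi_c(\lambda_l)>\frac18$ matter. They require $|\lambda_l-c|<1.45h$, which leaves at most $9$ centers for each $l$. Each pair fails with probability at most $8\gamma$, and $72n\gamma=\eta/4$.
\item \emph{Every eigenvalue is farther than $\varepsilon_*$ from the lines that bound the cells.} Each of the $2n$ coordinates fails with probability at most $2\varepsilon_*/h$, and we use \eqref{eq:small}.
\end{enumerate}
Assume that all four events hold. Then $8e^{-L}\|X\|_\F^2\le\delta$. By Lemma~\ref{lem:windows}, $G_c$ is within $\delta$ of a positive semidefinite matrix, so step 4 is well defined for every cell.

Fix an uncrowded cell. Outside the disc of radius $\rho$ around $c$, we have $\varphi_c\le e^{-L}$. Discarding the eigenvalues outside this disc therefore changes each of the three exact matrices in Lemma~\ref{lem:windows} by at most $e^{-L}\|X\|_\F^2$. Hence Lemma~\ref{lem:local} applies with $W=W_c$ and $\phi_l=\varphi_c(\lambda_l)$; its smallness condition follows from \eqref{eq:small}. The eigenvalues of $B_c$ are thus matched, within $\varepsilon_*$, with the eigenvalues of $A$ in the disc that satisfy $\varphi_c(\lambda_l)>t$.

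Every eigenvalue in the cell is among these, since $\varphi_c\ge e^{-1/2}>t$ on the cell. By the fourth event, an eigenvalue of $B_c$ lies in the cell if and only if its partner does. This proves the first statement. The second follows because the cells are disjoint and cover the spectrum.
\end{proof}

An accuracy $\varepsilon\le\frac12$ is reached with $L=O(\log(n/(\varepsilon\eta\rho)))$. At the largest admissible $u$, the error bound reads $C^2\Gamma^{11}u$. It is linear in $u$ up to logarithmic factors, and it contains no eigenvalue gap.

\section{Complexity analysis}\label{sec:cost}
\subsection{The operation count}\label{sec:count}
Each step of \eqref{eq:rec} takes one product with $A$ and one with $A^\top$ per column. Algorithm~\ref{alg} therefore uses
\begin{equation}\label{eq:k}
k=4dq=O(sL/\rho)
\end{equation}
products. Assume $k\le n$, since $n$ products reveal the whole matrix.

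The inner products at step 2 take $O(nd^2q^2)$ flops. At step 3, we first sum over the first index of $\widehat M_{jk}$ for each of the $O(1/h)$ values of $a$. We then sum over the second index for each cell. As $1/h\le d$, this takes $O(d^3q^2)$ flops, including the interpolation. Steps 4 and 5 take $O(d^2q^3)$ flops. The work outside the products is thus $O(nk^2)$. For a dense matrix, the total is $O(n^2k)$ flops.

\subsection{The choice of $\rho$ and $s$}
The same moments also estimate $\nu(\rho)$, so no prior knowledge of the spectrum is needed.

\begin{corollary}\label{cor:adaptive}
Let $\varepsilon,\eta\in(0,\frac12]$. In the model of Section~\ref{sec:model}, with $u\le(\varepsilon\eta/n)^{C'}$ for an absolute constant $C'$, there is an algorithm with the following property. For every real normal $A$ with $\|A\|_2\le1$, with probability at least $1-\eta$, it uses $O(\sigma(A)\log^2(n/(\varepsilon\eta)))$ products and returns $\widehat\lambda$ with $\md(\spec A,\widehat\lambda)\le\varepsilon$.
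\end{corollary}
\begin{proof}
Let $L$ be a large multiple of $\log(n/(\varepsilon\eta))$, and let $X$ be Gaussian with $q=\lceil32L\rceil$ columns. For a dyadic $\rho\in[1/n,1]$, run steps 1 to 3 with this $X$ and put $\mu_c=\tr(G_c)/q$. This takes $O(L^2/\rho)$ products.

For a real positive semidefinite $M$, the estimate $\tr(X^\top MX)/q$ lies in $[\frac12\tr M,\frac32\tr M]$ except with probability $2e^{-q/32}$ \cite[Thm.~3]{RA}. Apply this to the real part of $\varphi_c(A)$. By Lemma~\ref{lem:windows} and a union bound, with probability at least $1-\eta/2$, all levels and cells satisfy
\[
\tfrac12\tr\varphi_c(A)-e^{-L/2}\le\mu_c\le\tfrac32\tr\varphi_c(A)+e^{-L/2}.
\]
Let $m_\rho=\max_{c'}\sum_{|c-c'|\le3\rho}\mu_c$, where $c$ and $c'$ range over the centers. We claim that $\nu(\rho)/4\le m_\rho=O(\nu(\rho))$.

For the lower bound, take a disc that attains $\nu(\rho)$, with its center in the unit disc, and let $c'$ be the center of the cell that contains this point. Each eigenvalue in the disc contributes at least $\frac12e^{-1/2}>0.3$ through its own cell. For the upper bound, note that $\sum_c\varphi_c\le(1+\sqrt\pi)^2$ everywhere. Only $O(\nu(\rho))$ eigenvalues lie within $4\rho$ of $c'$, and the others contribute at most $\frac32e^{-L}$ to each term. All additive errors sum to less than $0.05$ by the choice of $L$, and the claim follows. Hence $s_\rho=\min\{n,\lceil4m_\rho\rceil\}$ satisfies $\nu(\rho)\le s_\rho=O(\nu(\rho))$.

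Process $\rho=1,\frac12,\frac14,\dots$ as long as $1/\rho$ does not exceed the smallest ratio $s_{\rho'}/\rho'$ found so far. As $s_1\le n$, we keep $\rho\ge1/n$. Some dyadic $\rho_0$ satisfies $1/\rho_0\le\nu(\rho_0)/\rho_0\le3\sigma(A)$. Either this level is processed, or the search stops earlier with a ratio below $1/\rho_0$. In both cases, the best ratio is $O(\sigma(A))$, and so is $1/\rho$ at every processed level. The search thus takes $O(L^2\sigma(A))$ products. Finally, run Algorithm~\ref{alg} with the best pair, fresh random numbers and failure probability $\eta/2$. Theorem~\ref{thm:main} and \eqref{eq:k} conclude the proof.
\end{proof}

\subsection{The worst-case lower bound}
In the lower bounds, an algorithm may be randomized, may choose each vector from the previous answers, and may do any measurable computation between products. We first show that \eqref{eq:k} is optimal up to the factor $L$. The proof uses the conditional invariance of Gaussian matrices, as in \cite{BHSW,SAR}.

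\begin{theorem}\label{thm:worst}
Let $0<\rho\le\frac1{10}$, $J=\lfloor1/(5\rho)\rfloor$, $sJ\le n\le sJ^2$ and $\varepsilon\le\rho/(600n^{3/2})$. Consider an algorithm that makes at most $k$ exact products. Assume that it achieves $\md(\spec A,\widehat\lambda)\le\varepsilon$, with probability at least $\frac12$, for every real normal $A$ of order $n$ with $\|A\|_2\le1$ and $\nu(\rho)\le s$. Then $k>s/(40\rho)$. If $n=sJ$, then $k>n/2$, even if success is required only for symmetric matrices.
\end{theorem}
\begin{proof}
Choose $m\in\{sJ-1,sJ\}$ with $n-m$ even. Consider the points $3\rho(j+\ii j')$ with $0\le j<J$ and $|j'|<J$. Their moduli are at most $0.85$. Let $D$ be a diagonal matrix of order $m$ whose entries are real points of this grid. Let $N$ be a real normal matrix of order $n-m$ whose eigenvalues are nonreal points of the grid. Each point is used at most $s$ times, which is possible because $J\ge2$. Put
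\[
A=(D+\alpha G)\oplus N,\qquad\alpha=\rho/(60m),
\]
where $G$ is symmetric with independent centered normal entries, of variance $2$ on the diagonal and $1$ above it.

By Markov's inequality, $\|G\|_\F\le15m$ with probability at least $0.99$. In that case, Weyl's inequality shows that the eigenvalues move by at most $\rho/4$, so $\|A\|_2\le1$ and $\nu(\rho)\le s$. The algorithm therefore succeeds on this random matrix with probability at least $0.49$.

Suppose $k\le m/2$. Since $D$ and $N$ are fixed, a product with $A$ or $A^\top$ amounts to one product with $G$. We may assume that these $k$ vectors are orthonormal. The law of $G$ is orthogonally invariant, and its first column is independent of its trailing block. By induction, given all answers, the compression of $G$ to the complement of the $k$ vectors has the same type of law, in order $m-k$. So $\tr A$ is conditionally normal, with variance $2(m-k)\alpha^2\ge m\alpha^2$.

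Success determines $\tr A$ within $n\varepsilon$. This has probability at most $n\varepsilon/(\alpha\sqrt m)\le0.1$, a contradiction. Hence $k>m/2\ge sJ/4\ge s/(40\rho)$. If $n=sJ$, then $m=n$ and $A$ is symmetric.
\end{proof}

\subsection{A lower bound for typical matrices}
The hard matrices above have many eigenvalues on a line. The next bound needs no such structure. It expresses that $k$ inexact products carry only $O(k^2\log(n/u))$ bits of information about the spectrum.

\begin{theorem}\label{thm:typical}
Let $A=QSQ^\top$, where $S$ is a random real normal matrix with $\|S\|_2\le1$ and $Q$ is an independent Haar-distributed orthogonal matrix. Let $0<u\le1$ and $k\le n/2$. There are $u$-accurate products for which the output $\widehat\lambda$ of every algorithm that makes $k$ products satisfies
\[
\PP\big(\md(\spec A,\widehat\lambda)\le\varepsilon\big)\le\Big(\frac{3\sqrt n}{u}\Big)^{k(k+1)}\sup_{z\in\C^n}\PP\big(\md(\spec S,z)\le\varepsilon\big).
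\]
\end{theorem}
\begin{proof}
Fix the random choices of the algorithm, and assume that it multiplies unit vectors. We maintain orthonormal vectors $w_1,w_2,\dots$ and put $z_i=Q^\top w_i$. Let the $j$th request be $y=Ax$ or $y=A^\top x$. It is answered as follows.
\begin{enumerate}
\item[(a)] Let $w_{2j-1}$ be the normalized component of $x$ orthogonal to the previous $w_i$. If this component is zero, choose $w_{2j-1}$ by a fixed rule from the previous $w_i$.
\item[(b)] Let $z_{2j}$ be the normalized component of $Q^\top y$ orthogonal to the previous $z_i$. If this component is zero, choose $z_{2j}$ by a fixed rule from the previous $z_i$. Put $w_{2j}=Qz_{2j}$.
\item[(c)] Round each $w_i^\top y$, $i\le2j$, toward zero to a multiple $c_{ij}$ of $u/\sqrt n$. Return $\sum_ic_{ij}w_i$.
\end{enumerate}
Since $y\in\operatorname{span}(w_1,\dots,w_{2j})$, the answer is within $u$ of $y$. There are $k(k+1)$ numbers $c_{ij}$ in total, and each has at most $3\sqrt n/u$ possible values.

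Call $S$ and the pairs $(w_i,z_i)$ built so far the \emph{history}. Given the history, $Q$ is uniform among the orthogonal matrices with $Qz_i=w_i$. This follows by induction, because one vector of each new pair is a function of the history. In (a), this is $w_{2j-1}$. In (b), it is $z_{2j}$, since $Q^\top y$ is $S$ or $S^\top$ applied to $\sum_{i<2j}(w_i^\top x)z_i$.

Consequently, given the history, $w_{2j}$ is uniform on the unit sphere orthogonal to $w_1,\dots,w_{2j-1}$. Let $\omega_j$ be its coordinate vector in an orthonormal basis of that complement, chosen by a fixed rule from $w_1,\dots,w_{2j-1}$. The law of $\omega_j$ does not depend on the history. Hence $\omega=(\omega_1,\dots,\omega_k)$ is independent of $S$.

By induction on $j$, all $w_i$, all answers and the output are functions of $\omega$ and the numbers $c_{ij}$. Given $\omega$, the output therefore lies in a list of at most $(3\sqrt n/u)^{k(k+1)}$ candidates that does not depend on $S$. A union bound over this list proves the theorem.
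\end{proof}

\section{Application: random normal matrices}\label{sec:random}
Let $n=2p$. Let $A$ be a real normal matrix with eigenvalues $\mu_1,\bar\mu_1,\dots,\mu_p,\bar\mu_p$. We assume that the $\mu_j$ are independent points of the upper half of the unit disc, each with density at most $\beta$ with respect to area.

\begin{corollary}\label{cor:random}
Fix $\beta$ and $a\ge1$. For all sufficiently large even $n$, the following statements hold.
\begin{enumerate}
\item Let the Schur vectors be arbitrary, and let $u\le n^{-b}$ for a sufficiently large constant $b=b(a)$. With probability at least $1-2/n$, Algorithm~\ref{alg} with suitable parameters returns all eigenvalues within matching distance $n^{-a}$. It uses $O(\sqrt n\log^{3/2}n)$ products and $O(n^2\log^3n)$ other flops. For a dense matrix, the total is $O(n^{5/2}\log^{3/2}n)$ flops.
\item Let the Schur vectors be Haar-distributed and independent of the eigenvalues, and fix any $b\ge0$. For suitable $n^{-b}$-accurate products, every algorithm that makes at most $\sqrt{n/(8b+8)}$ products reaches matching distance $1/n$ with probability at most $(\pi\beta/\sqrt n)^{n/2}$.
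\end{enumerate}
\end{corollary}
\begin{proof}
Put $\rho^2=\log n/(2\pi\beta n)$. Every disc of radius $\rho$ that meets the unit disc lies in a disc of radius $2\rho$ centered on the grid $\rho\mathbb Z^2\cap[-3,3]^2$. There are at most $49/\rho^2$ such centers. The number of $\mu_j$ in one of the larger discs is a sum of independent Bernoulli variables, with mean at most $4\pi\rho^2\beta p=\log n$. Such a sum reaches $R$ with probability at most $2^{-R}$ when $R$ is at least six times its mean \cite[Thm.~4.4]{MU}. Take $R=6\log n$ and count the conjugates. Then $\nu(\rho)\le12\log n$ with probability at least $1-1/n$.

Apply Theorem~\ref{thm:main} with $s=\lceil12\log n\rceil$, $\eta=1/n$ and $L$ a large multiple of $\log n$. By \eqref{eq:k}, $k=O(\sqrt n\log^{3/2}n)$. Section~\ref{sec:count} gives the flop counts.

For the second statement, fix $z\in\C^n$. If $\md(\spec A,z)\le1/n$, then each $\mu_j$ lies in a fixed union of $n$ discs of radius $1/n$. This has probability at most $(\pi\beta/n)^{n/2}$. Moreover, $3\sqrt n/u\le n^{b+1}$ for $u=n^{-b}$, and $k(k+1)\le n/(4b+4)$. The first factor in Theorem~\ref{thm:typical} is thus at most $n^{n/4}$, and the bound follows.
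\end{proof}

\begin{remark}
In experiment E2 of \cite{MG}, the modulus and the phase of each $\mu_j$ are uniform. After scaling, the density is $1/(\pi|z|)$, which is unbounded, so Corollary~\ref{cor:random} does not apply. The local form of Theorem~\ref{thm:main} still does. For fixed $r_0>0$, the argument above with $\beta=2/(\pi r_0)$ shows that all cells meeting $\{|z|\ge r_0\}$ are uncrowded with high probability. The eigenvalues in these cells are then obtained from $O(\sqrt n\log^{3/2}n)$ products.
\end{remark}

\section{Conclusion}
We showed that the commutativity of the symmetric and skew-symmetric parts can change the order of the cost of the normal eigenvalue problem. Two recurrences of length $d$ give $d^2$ moments, and these resolve the spectrum in both directions of the plane. With a block as wide as the local clusters, windows turn the moments into accurate eigenvalues without any gap assumption.

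Up to logarithmic factors, the number of products is at most the crowding $\sigma(A)$, which lies between the orders $\sqrt n$ and $n$. For independent conjugate pairs with bounded densities and Haar-distributed Schur vectors, at inverse polynomial accuracy and precision, our upper and lower bounds differ by a factor $O(\log^{3/2}n)$.

Three questions remain. The first is whether these logarithms can be removed. The second is whether the full real Schur decomposition of such a matrix can be computed in $o(n^3)$ flops without fast matrix multiplication. The third is from which order $n$ a tuned implementation becomes faster than the dense methods of \cite{HK,MG}.

\begin{thebibliography}{99}\small
\bibitem{BGKS} J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. \emph{Found. Comput. Math.}, 23:1959--2047, 2023.
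\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In \emph{Proc. COLT}, 2020.
\bibitem{BBM} A.~Bunse-Gerstner, R.~Byers, and V.~Mehrmann. Numerical methods for simultaneous diagonalization. \emph{SIAM J. Matrix Anal. Appl.}, 14:927--949, 1993.
\bibitem{Clenshaw} C.~W. Clenshaw. A note on the summation of Chebyshev series. \emph{Math. Tables Aids Comput.}, 9:118--120, 1955.
\bibitem{CF} R.~E. Curto and L.~A. Fialkow. Solution of the truncated complex moment problem for flat data. \emph{Mem. Amer. Math. Soc.}, 119, 1996.
\bibitem{EI} L.~Elsner and Kh.~D. Ikramov. On a condensed form for normal matrices under finite sequences of elementary unitary similarities. \emph{Linear Algebra Appl.}, 254:79--98, 1997.
\bibitem{ELN} E.~N. Epperly, L.~Lin, and Y.~Nakatsukasa. A theory of quantum subspace diagonalization. \emph{SIAM J. Matrix Anal. Appl.}, 43:1263--1290, 2022.
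\bibitem{GH} H.~H. Goldstine and L.~P. Horwitz. A procedure for the diagonalization of normal matrices. \emph{J. ACM}, 6:176--195, 1959.
\bibitem{HK} H.~He and D.~Kressner. A simple, randomized algorithm for diagonalizing normal matrices. arXiv:2405.18399, 2024.
\bibitem{Higham} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, 2nd edition, 2002.
\bibitem{Huhtanen} M.~Huhtanen. Orthogonal polyanalytic polynomials and normal matrices. \emph{Math. Comp.}, 72:355--373, 2003.
\bibitem{KPRO} S.~Kunis, T.~Peter, T.~R\"omer, and U.~von der Ohe. A multivariate generalization of Prony's method. \emph{Linear Algebra Appl.}, 490:31--47, 2016.
\bibitem{Mandelshtam} V.~A. Mandelshtam. FDM: the filter diagonalization method for data processing in NMR experiments. \emph{Prog. Nucl. Magn. Reson. Spectrosc.}, 38:159--196, 2001.
\bibitem{MA} S.~Mataigne and P.-A. Absil. A Jacobi-like algorithm for normal matrices by the skew-symmetric part. arXiv:2605.26317, 2026.
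\bibitem{MG} S.~Mataigne and K.~A. Gallivan. The eigenvalue decomposition of normal matrices by the skew-symmetric part. arXiv:2410.12421, 2024.
\bibitem{MU} M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}. Cambridge University Press, 2005.
\bibitem{MMSUW} C.~Musco, C.~Musco, R.~Shah, J.~Urschel, and N.~West. Spectral density estimation for normal matrices. arXiv:2605.31430, 2026.
\bibitem{RA} F.~Roosta-Khorasani and U.~Ascher. Improved bounds on sample size for implicit matrix trace estimators. \emph{Found. Comput. Math.}, 15:1187--1212, 2015.
\bibitem{SAR} M.~Simchowitz, A.~El Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{Proc. STOC}, 2018.
\bibitem{Sutton} B.~D. Sutton. Simultaneous diagonalization of nearly commuting Hermitian matrices: do-one-then-do-the-other. \emph{IMA J. Numer. Anal.}, 44:1061--1089, 2024.
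\bibitem{Trefethen} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{WN} M.~R. Wall and D.~Neuhauser. Extraction, through filter-diagonalization, of general quantum eigenvalues or classical normal mode frequencies from a small number of residues or a short-time segment of a signal. I. \emph{J. Chem. Phys.}, 102:8011--8022, 1995.
\bibitem{KPM} A.~Wei{\ss}e, G.~Wellein, A.~Alvermann, and H.~Fehske. The kernel polynomial method. \emph{Rev. Mod. Phys.}, 78:275--306, 2006.
\end{thebibliography}

\end{document}
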